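# GLOBAL GAUSSIAN APPROXIMATION FOR SUPPORT VECTOR MACHINES WITH RANDOMIZED RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear support vector machine (SVM) can be fitted to labels privatized by randomized response through a corrected hinge loss, which is not convex. The existing limit theorem covers one local minimizer, chosen in a shrinking ball around the unknown parameter, with dimension and privacy level fixed. We prove a finite-sample Gaussian approximation for all stationary points at once. With $d$ features and effective sample size $N$, of order $n\varepsilon^2$ at a small privacy budget $\varepsilon$, the error is $O(d\log N/\sqrt N)$ plus the smoothing and ridge bias. The bound is uniform over randomized response mechanisms and includes the unsmoothed loss. The stationary point is unique with high probability once the bandwidth exceeds a multiple of $d\log N/N$, whereas spurious local minimizers can occur at bandwidths of order $1/N$. For fixed $d$, this threshold and the approximation rate are optimal up to a logarithm, and asymptotic normality is attained whenever the privacy budget permits consistent estimation.

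## 1 INTRODUCTION

The linear SVM (Cortes & Vapnik, 1995) is a standard classifier whose coefficients describe how each feature moves the decision boundary. When features are public and labels are confidential, randomized response (Warner, 1965) provides label differential privacy (LabelDP; Ghazi et al., 2021). The unbiased loss of Natarajan et al. (2013) corrects for the flipped labels, but it gives some hinge terms negative weight and destroys convexity.

The closest work is Anonymous (2026), referred to below as [A]. Its main result, Theorem 2, is asymptotic normality for a smoothed corrected loss. The estimator minimizes over a ball centered at the true parameter, so the theorem does not say whether an optimization routine finds it. The dimension and mechanism are fixed, the bandwidth must satisfy $nh^2\to\infty$, and no rate of approximation is given.

Other work treats related questions. Chua et al. (2026) study convex optimization under local LabelDP, and Mei et al. (2018) study the landscapes of smooth nonconvex risks. Without privacy, Koo et al. (2008) obtained a Bahadur representation for the SVM, and Rybak et al. (2025) gave non-asymptotic theory for its smoothed version. For smoothed quantile regression, He et al. (2023) proved a Berry–Esseen bound of order $(d+\log n)/\sqrt{nh}+\sqrt n h^2$, which is at best about $n^{-3/10}$. Portnoy (2012) reached a nearly root-$n$ rate for regression quantiles in fixed dimension. These distributional results all concern convex objectives. We make three contributions.

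1. **Global landscape.** All stationary points lie in one cluster of diameter $O(d\log N/N)$. The cluster is a single point when $Nh\gtrsim d\log N$, and this can fail when $Nh$ is bounded.
2. **Gaussian approximation at a nearly optimal rate.** The whole cluster can be coupled to one Gaussian vector. The error contains no negative power of $h$, and the dimension may grow as long as $d\log N=o(\sqrt N)$.
3. **The exact privacy range.** For fixed $d$, asymptotic normality is attained when $n\{\tanh^2(\varepsilon/2)+\delta\}\to\infty$. Otherwise no local $(\varepsilon,\delta)$-LabelDP protocol is consistent.

In place of a Bahadur expansion, we compute the density of a slightly perturbed estimator. Density formulas with exponential tilting go back to Skovgaard (1990) and Almudevar et al. (2000). They involve the determinant of the sample Hessian, which is very noisy at the bandwidth we need. That noise cancels in expectation, because a determinant is affine in each rank-one summand, whatever its sign. Dereziński & Mahoney (2019) use this fact for another purpose. Controlling the remaining exponent through its gradient follows work on high-dimensional Laplace approximation (Katsevich, 2023).

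Section 2 sets up the estimator, Section 3 states the theory, Section 4 treats LabelDP, and Section 5 concludes. Proofs are in the appendix.

## 2 LINEAR SVM WITH RANDOMIZED RESPONSE

Let $m=d+1$. The feature vector $X\in\mathbb R^m$ has intercept coordinate $e_0^\top X=1$, and the true label is $Y^*\in\{\pm1\}$. The target $\theta^*$ minimizes $L_0(\theta)=\mathbb E(1-Y^*X^\top\theta)_+$. We observe $n$ independent copies of $(X,Y)$, where $Y\in\{\pm1\}$ and $\Pr(Y=y\mid X,Y^*=y)=p_y$. With $\Delta=p_{+1}+p_{-1}-1$, define
$$Z=\frac{Y-p_{+1}+p_{-1}}{\Delta},\qquad \tau^2=1+\frac{4\max_yp_y(1-p_y)}{\Delta^2},\qquad N=\frac n{\tau^2}.$$
Then $\mathbb E(Z\mid X,Y^*)=Y^*$ and $\tau^2=\max_y\mathbb E(Z^2\mid Y^*=y)$. We call $N$ the effective sample size. It equals $n$ without privacy and $n\tanh^2(\varepsilon/2)$ for the symmetric $\varepsilon$-LabelDP mechanism.

For a kernel $K$, write $K_h=K(\cdot/h)/h$. Let $l_0(u)=u_+$, and $l_h=l_0*K_h$ for $h>0$. With $w_y=(1+yZ)/2$, $J=\operatorname{diag}(0,I_d)$ and $\mathbb P_n$ the sample average, the objective of [A] is
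$$M_n(\theta)=\mathbb P_n\sum_{y=\pm1}w_y\,l_h(1-yX^\top\theta)+\frac\lambda2\theta^\top J\theta .$$
We allow $h\ge0$ and $\lambda\ge0$. The first term has the convex expectation $L_h(\theta)=\mathbb E\,l_h(1-Y^*X^\top\theta)$. Define the stationary set
$$\mathcal S=\{\theta\in\mathbb R^m:0\in\partial M_n(\theta)\}.$$
Here $\partial$ is the Clarke subdifferential, the convex hull of limits of nearby gradients. The set $\mathcal S$ contains every local minimizer. Throughout, $\hat\theta$ is **any** measurable choice from $\mathcal S$, defined arbitrarily if $\mathcal S$ is empty.

## 3 THEORETICAL PROPERTIES

Norms are Euclidean for vectors and operator norms for matrices and tensors. Fix $\Gamma\ge1$ and let $\mathcal N=B(\theta^*,1/\Gamma)$. Unless stated otherwise, positive constants $c,C$ depend only on $\Gamma$ and $K$. Everything else may vary with $n$.

**Assumption 1.** *$\Delta>0$ and $N\ge3$.*

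**Assumption 2.** *$K$ is a symmetric $C^1$ density with finite second moment, and $K,K'$ are bounded.*

**Assumption 3.** *$\|\theta^*\|\le\Gamma$. For unit $v$, $k\ge1$, $\theta\in\mathcal N$ and Borel $I\subset\mathbb R$,*
$$\mathbb E|v^\top X|^k\le(\Gamma\sqrt k)^k,\qquad \mathbb E\big[|v^\top X|^k\mathbf 1\{X^\top\theta\in I\}\big]\le(\Gamma\sqrt k)^k|I|.$$

**Assumption 4.** *For $y=\pm1$ and $j=1,2,3$, the measure $\mathbb E[X^{\otimes j}\mathbf 1\{Y^*=y,X^\top\theta\in dt\}]$ has a density $g_{y,j}(\theta,t)$. For some $\Lambda\ge1$, on $\mathcal N\times\mathbb R$,*
$$\|g_{y,j}(\theta,t)-g_{y,j}(\theta',t')\|\le\Lambda(\|\theta-\theta'\|+|t-t'|+1/N).$$

**Assumption 5.** *The matrices $H=\sum_yg_{y,2}(\theta^*,y)$ and $\mathbb E[XX^\top\mathbf 1\{Y^*=y,\ yX^\top\theta^*\le1\}]$, $y=\pm1$, are all $\succeq I/\Gamma$.*

Let $\psi_h(t,Z)$ be the derivative in $t$ of $\sum_yw_yl_h(1-yt)$, with $\psi_0(t,Z)=-\sum_yyw_y\mathbf 1\{yt\le1\}$. Put
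$$V=\mathbb E[\psi_0(X^\top\theta^*,Z)^2XX^\top],\qquad\Sigma=H^{-1}VH^{-1}.$$
Thus $\Sigma$ is the asymptotic covariance in [A]. Our bounds use
$$q=m\log N,\qquad\beta=\|\nabla L_h(\theta^*)\|+\lambda,\qquad \eta=\Lambda\Big(\frac q{\sqrt N}+h\sqrt q\Big)+\sqrt N\beta .$$

**Proposition 1.** *(i) If $\Lambda=O(1)$, then*
$$\eta=O\Big(\frac{d\log N}{\sqrt N}+\sqrt N(h^2+\lambda)\Big).$$
*(ii) Gaussian class-conditional laws satisfy Assumptions 3–5 with $\Gamma,\Lambda=O(1)$ uniformly in $d$, provided the norms of the means and of $\theta^*$ are bounded, and the covariance eigenvalues, class probabilities and norm of the slope of $\theta^*$ are bounded above and away from zero.*

*(iii) Any fixed law and kernel satisfying Assumptions 2–6 of [A] satisfy Assumptions 2–5 with fixed $\Gamma$, $\Lambda=O(\log N)$ and $\beta=O(h^2+\lambda)$.*

The rates quoted in the abstract and introduction are for bounded $\Lambda$. Allowing $\Lambda$ to grow lets us cover every law in [A].

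**Theorem 1.** *Suppose Assumptions 1–5 hold and $\eta\le c$. With probability at least $1-e^{-8q}$, $M_n$ attains its minimum over $\mathbb R^m$, and*
$$\sup_{\theta\in\mathcal S}\|\theta-\theta^*\|\le C\sqrt{q/N},\qquad\operatorname{diam}\mathcal S\le Cq/N .$$
*If $Nh\ge Cq$, then on this event the global minimizer is the only stationary point.*

The next theorem is the main result.

**Theorem 2.** *Suppose Assumptions 1–5 hold. On an enlarged probability space there is a standard Gaussian vector $G\in\mathbb R^m$ such that, with probability at least $1-C\eta$, $\mathcal S$ is nonempty and*
$$\sup_{\theta\in\mathcal S}\big\|\sqrt n\,V^{-1/2}H(\theta-\theta^*)-G\big\|\le\frac{Cq}{\sqrt N}.$$
*Consequently, for every choice of $\hat\theta$,*
$$\sup_{a\ne0,\ t\in\mathbb R}\left|\Pr\left(\frac{\sqrt n\,a^\top(\hat\theta-\theta^*)}{\sqrt{a^\top\Sigma a}}\le t\right)-\Phi(t)\right|\le C\eta.\tag{1}$$
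*Over all convex sets, the Gaussian approximation error for $\sqrt n(\hat\theta-\theta^*)$ is at most $Cm^{1/4}\eta$.*

Under Assumptions 1–7 of [A], Proposition 1(iii) gives $\eta\to0$. The global minimizer is then within $O_p(n^{-1/2})=o_p(h)$ of $\theta^*$, so it coincides with the localized estimator of [A] with probability tending to one. Theorem 2 of [A] is therefore a special case.

**Theorem 3.** *Suppose Assumptions 1–5 hold, $\eta\to0$ and $Nh/q\to\infty$. Let $\hat H=\nabla^2M_n(\hat\theta)$, let $\hat V$ be the sample covariance of the vectors $X_i\psi_h(X_i^\top\hat\theta,Z_i)$, and set $\hat\Sigma=\hat H^{-1}\hat V\hat H^{-1}$. Then*
$$\sup_{a\ne0}\big|a^\top\hat\Sigma a/a^\top\Sigma a-1\big|\xrightarrow{p}0,$$
*and $a^\top\hat\theta\pm z_{1-\alpha/2}(a^\top\hat\Sigma a/n)^{1/2}$ covers $a^\top\theta^*$ with probability tending to $1-\alpha$.*

The batch interval of Ibragimov & Müller (2010) needs no Hessian and inherits the rate in (1), even at $h=0$.

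**Corollary 1.** *Suppose Assumptions 1–5 hold. Split the sample into $k\ge2$ equal batches with $N\ge3k$, and take any stationary point in each. The Student interval formed from the $k$ estimates of $a^\top\theta^*$ has coverage within $C_k\eta$ of its nominal level.*

In fixed dimension, the bandwidth threshold of Theorem 1 and the rate of Theorem 2 can be improved only by logarithmic factors.

**Theorem 4.** *Fix a law with bounded features that satisfies Assumptions 3–5 with $\Lambda=O(\log N)$, a compactly supported kernel satisfying Assumption 2, and $h_*\ge0$. There is $c_*>0$ with the following property. Let $N$ be large, $h\le h_*/N$, $\lambda=0$ and $p_{\pm1}=(1+\sqrt{N/n})/2$. For all sufficiently large $n$:*

*(i) with probability at least $c_*$, $M_n$ has a global minimizer and a non-global local minimizer at distance at least $c_*/N$ from it;*

*(ii) for some choice of local minimizer $\hat\theta$, the left side of (1) is at least $c_*/\sqrt N$.*

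## 4 THE EXACT PRIVACY RANGE UNDER LABELDP

In a local $(\varepsilon,\delta)$-LabelDP protocol, respondents report once each, in turn. The law $Q_y$ of a report given the true label $y$ may depend on all features and all earlier reports. It must satisfy $Q_y(A)\le e^\varepsilon Q_{-y}(A)+\delta$ for all events $A$ and both $y$.

**Theorem 5.** *Fix a law and kernel satisfying Assumptions 2–6 of [A], and let $\kappa_n=\tanh^2(\varepsilon_n/2)+\delta_n$.*

*(i) If $n\kappa_n\to\infty$, some $(\varepsilon_n,\delta_n)$-LabelDP randomized response mechanism has $N\ge n\kappa_n/5$. For this mechanism and any $h,\lambda\ge0$ with $\sqrt N(h^2+\lambda)\to0$, every $\hat\theta$ is consistent and $\sqrt n\,\Sigma^{-1/2}(\hat\theta-\theta^*)$ is asymptotically standard normal.*

*(ii) If $n\kappa_n\not\to\infty$, no protocol and estimator are consistent both at this law and at the law with reversed labels.*

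Part (ii) is a standard contraction argument in the style of Duchi et al. (2018). It shows that part (i) covers the whole feasible range.

The simulations in [A] have $N$ between about 2 and 640, and $Nh$ between about 0.04 and 13. Thus $Nh<q$ throughout, which is consistent with the undercoverage reported there.

## 5 CONCLUSION

The corrected SVM needs no localization at the true parameter, because all its stationary points share one Gaussian approximation. Privacy enters the error only through $N$, and a bandwidth of order $d\log N/N$ already removes spurious solutions.

Two questions remain. We do not know whether the logarithms are necessary. The factor $d/\sqrt N$ matches the standardized bias of smooth plug-in Z-estimators (Lin et al., 2024), but our lower bound is proved only for fixed $d$.

## A APPENDIX

**Organization.** Appendix A.1 collects the tools, and A.2 verifies the assumptions. Appendices A.3–A.7 prove the five theorems in order.

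### A.1 ANALYTIC PRELIMINARIES

In this subsection $\eta\le1$, so $q\le\sqrt N$. Write $D_b(\theta)=\mathbb P_n[X\psi_b(X^\top\theta,Z)]$. By symmetry of $K$,
$$D_b(\theta)=\int D_0(\theta+bte_0)K(t)\,dt,\qquad \psi_b'(t,Z)=\sum_yw_yK_b(t-y)\quad(b>0).\tag{2}$$
Since $\mathbb E(w_y\mid X,Y^*)=\mathbf 1\{Y^*=y\}$, the vector $\mathbb ED_b(\theta)$ is a subgradient of $L_b$. Assumptions 3 and 4 give, for $\theta\in\mathcal N$ and $b>0$,
$$\begin{gathered}\|\nabla L_b(\theta)-\nabla L_0(\theta)\|\le Cb,\qquad\|\nabla^2L_b(\theta)\|\le C,\\ \|\nabla^2L_b(\theta)-H\|\le C\Lambda(\|\theta-\theta^*\|+b+1/N).\end{gathered}\tag{3}$$
In particular, $\|H\|\le C$.

**Lemma 1.** *We have $|w_y|,|\psi_b|\le|Z|\le\tau^2$, and $\mathbb E(|Z|^k\mid X,Y^*)\le\tau^{2k-2}$ for $k\ge2$. Also $c\tau^2I\preceq V\preceq C\tau^2I$.*

*Proof.* The inequality $|p_{+1}-p_{-1}|\le1-\Delta$ gives $1\le|Z|\le(2-\Delta)/\Delta$. Hence $|w_{+1}|+|w_{-1}|=|Z|$, which bounds $|\psi_b|$. Since $p_y\ge\Delta$, we have $\sum_yp_y(1-p_y)\ge\Delta(1-\Delta)$, so $\tau^2\ge(2-\Delta)/\Delta$. The moment bound and the upper bound on $V$ follow.

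The score $\psi_0$ is affine in $Z$ with slope at least $1/2$ in absolute value. Choose $y$ attaining the maximum in $\tau^2$. On $\{Y^*=y,\ yX^\top\theta^*\le1\}$,
$$\mathbb E(\psi_0^2\mid X,Y^*)\ge1+(\tau^2-1)/4\ge\tau^2/4.$$
Assumption 5 gives the lower bound. □

We use two concentration bounds. First, suppose $|f|\le|Z||v^\top X|^j\omega(X)$ with $j\in\{1,2\}$ and $0\le\omega\le1$, where $\mathbb E[|v^\top X|^k\omega]\le(C\sqrt k)^k\bar\omega$ for all $k\ge1$. Then $\mathbb E|f|^k\le k!\,C^k\tau^{2k-2}\bar\omega$ for $k\geq2$. By Bernstein's inequality,
$$|(\mathbb P_n-\mathbb E)f|\le C\big(\sqrt{\bar\omega t/N}+t/N\big)\quad\text{with probability at least }1-2e^{-t}.\tag{4}$$

Second, suppose a class has envelope $F$ and $L^2(Q)$ covering numbers at radius $u\|F\|_{L^2(Q)}$ at most $(C/u)^{Cm}$, for all finitely supported $Q$ and $0<u\le1$. Symmetrization (van der Vaart & Wellner, 1996, Lemma 2.3.1) and Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) give, for $t\ge m$,
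$$\Big\|\sup_f|(\mathbb P_n-\mathbb E)f|\Big\|_{L^t}\le C\sqrt{t/n}\,\|\mathbb P_nF^2\|_{L^t}^{1/2}.\tag{5}$$

The covering condition holds for the VC classes $\{w_y(v^\top X)\omega(\mathbf 1_A-\mathbf 1_{A_0})\}$, where $\omega$ is an indicator, $A_0$ is fixed and $A$ ranges over half-spaces. Take $F=|Z||v^\top X|\omega$. Applying (4) to $F^2/\tau^2$ gives $\|\mathbb P_nF^2\|_{L^t}\le C\tau^2(\bar\omega+t/N)$. By Markov's inequality, **(4) holds uniformly over each such class** when $t\ge m$.

**Lemma 2.** *Fix $\bar h\in[q/N,1]$ and let $\mathcal N'=B(\theta^*,1/(2\Gamma))$. There is an event $E$ with $\Pr(E^c)\le e^{-8q}$ on which:*

*(i) $\|D_b(\theta)-\mathbb ED_b(\theta)\|\le C\sqrt{q/N}$ for all $\theta\in\mathbb R^m$ and $b\ge0$;*

*(ii) $\|D_b(\theta)-D_0(\theta)\|\le C(b+q/N)$ for all $\theta\in\mathcal N'$ and $b\ge0$;*

*(iii) $\|\nabla D_{\bar h}(\theta)-\nabla^2L_{\bar h}(\theta)\|\le C\sqrt{q/(N\bar h)}$ for all $\theta\in\mathcal N'$.*

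*Moreover, $\mathbb E\|\nabla D_{\bar h}(\theta)\|^{2m}\le C^m$ for each $\theta\in\mathcal N'$.*

*Proof.* We evaluate norms on a $1/4$-net of unit vectors $v$. Every union bound below has at most $e^{Cq}$ terms, so we take $t$ to be an integer of order $q$ with a sufficiently large constant.

For (i), use the uniform form of (4) with $\omega=1$, and average using (2).

For (ii), it suffices by (2) to show that
$$\|D_0(\theta+ue_0)-D_0(\theta)\|\le C(|u|+q/N)\qquad(\theta\in\mathcal N',\ u\in\mathbb R).$$
The mean of this difference has norm at most $C|u|$. For $|u|\ge1/(2\Gamma)$, part (i) handles the deviation. For smaller $u$, take an $N^{-10}$-net of the pairs $(\theta,u)$. At net points, (4) applies with $\bar\omega=|u|$.

Moving a point $\theta'\in\mathcal N$ by at most $2N^{-10}$ changes $\mathbf 1\{yX^\top\theta'\le1\}$ only on $\{|X^\top\theta'-y|\le2N^{-10}\|X\|\}$. Splitting at $\|X\|=N^2$ shows that this set has probability at most $CN^{-3}$. By Cauchy–Schwarz, its indicator admits $\bar\omega=1/N$. The uniform form of (4) therefore bounds the centered discretization error by $Cq/N$.

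For (iii), apply (4) on an $N^{-10}$-net to $w_y(v^\top X)^2K((X^\top\theta-y)/\bar h)$, with $\bar\omega=C\bar h$, and divide by $\bar h$. The discretization errors form Lipschitz-parametrized classes with envelope $CN^{-10}\bar h^{-2}|Z|\|X\|^3$, to which (5) applies. For $W=Z^2\|X\|^6/\tau^2$ and $1\le k\le t$, we have $n^{1-k}\mathbb EW^k\le(Cmt)^{3k}$. Expanding $(\mathbb P_nW)^t$ over at most $t^t$ set partitions gives $\|\mathbb P_nW\|_{L^t}\le t(Cmt)^3$. Since $m,t\le C\sqrt N$ and $\bar h\ge1/N$, the discretization error is at most $C/N$.

Finally, at a fixed $\theta$, (4) gives $\|\nabla D_{\bar h}(\theta)\|\le C(1+t/q)$ with probability at least $1-4\cdot9^me^{-t}$, for all $t>0$. Integrating gives the moment bound. □

**Lemma 3.** *Let $(\xi_i,A_i)$, $i\le n$, be i.i.d., where $\xi_i$ is complex, $A_i$ is an $m\times m$ matrix of rank at most one, and $\mathbb E|\xi_1|(1+\|A_1\|)<\infty$. For a fixed matrix $A_0$, write $\det(A_0+t\,\mathbb E\xi_1A_1)=\sum_kc_kt^k$. If $n\ge m$, then*
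$$\mathbb E\Big[\prod_{i=1}^n\xi_i\ \det\Big(A_0+\frac1n\sum_{i=1}^nA_i\Big)\Big]=\sum_{k=0}^m\frac{n!}{(n-k)!\,n^k}(\mathbb E\xi_1)^{n-k}c_k .$$

*Proof.* The polynomial $\det(A_0+\sum_it_iA_i)$ is affine in each $t_i$. It therefore equals $\sum_{|I|\le m}\prod_{i\in I}t_i\cdot P_{|I|}[(A_i)_{i\in I}]$, where the multilinear form $P_k$ is the $k$th derivative of $\det$ at $A_0$. By independence, each set of size $k$ contributes $n^{-k}(\mathbb E\xi_1)^{n-k}k!\,c_k$ to the expectation. □

### A.2 PROOF OF PROPOSITION 1

*Proof.* (i) Let $\bar K$ be the distribution function of $K$. Since $\nabla L_0(\theta^*)=0$,
$$\nabla L_h(\theta^*)=-\sum_yy\int\big[\bar K((1-yt)/h)-\mathbf 1\{yt\le1\}\big]g_{y,1}(\theta^*,t)\,dt.$$
The bracket is odd about $t=y$, so we may subtract $g_{y,1}(\theta^*,y)$ from the density. This gives $\beta\le C\Lambda h(h+1/N)+\lambda$. Now use $2h\sqrt q\le q/\sqrt N+\sqrt Nh^2$.

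(ii) Given $Y^*=y$, the variable $X^\top\theta$ is Gaussian with bounded mean and variance of order one. Given also $X^\top\theta=t$, the vector $X$ is Gaussian with mean affine in $t$ and covariance free of $t$. All coefficients are bounded and Lipschitz in $\theta$, uniformly in $d$. This proves Assumptions 3 and 4.

Write $v=a_0e_0+a_1\theta^*+v_\perp$, with $v_\perp$ orthogonal to $e_0$ and $\theta^*$. Given $Y^*=y$ and $X^\top\theta^*=t$ with $|t|\le1$, the variable $v^\top X$ has variance at least $c\|v_\perp\|^2$ and mean $a_0+a_1t+O(\|v_\perp\|)$. Its conditional second moments at two values of $t$ at least one apart thus sum to at least $c\|v\|^2$. Taking $t=\pm1$ bounds $H$ below, and integrating over $[-1,1]$ gives the rest of Assumption 5.

(iii) Assumptions 3 and 4 of [A] supply a slope coordinate $s$ with $\theta_s^*\ne0$ and continuous class densities satisfying
$$(1+\|x\|^2)(f_y+|\partial_sf_y|)(x)\le F(x_{-s})$$
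for an integrable $F$. For $0<u\le1$ we have $f_y(x)\le u^{-1}\int_0^1f_y(x+te_s)\,dt+uF(x_{-s})$. Take $u=e^{-c\|x\|^2}$ with $c$ small. Sub-Gaussianity then yields
$$f_y(x)\le e^{-c\|x\|^2}\tilde F(x_{-s}),\qquad\tilde F=F+C\sum_y\int e^{4c\|x\|^2}f_y(x)\,dx_s\in L^1 .$$
Changing variables from $x_s$ to $t=x^\top\theta$ proves Assumption 3. It also writes $g_{y,j}$ as the integral over $x_{-s}$ of $\Pr(Y^*=y)x^{\otimes j}f_y(x)/|\theta_s|$.

A change of size $\rho\le1$ in $(\theta,t)$ moves $x_s$ by at most $C\rho\|x\|$. If both endpoints have norm above $C\sqrt{\log N}$, the integrands are at most $C\tilde F/N$. Otherwise the derivative of $x^{\otimes j}f_y$ along the segment is at most $C\sqrt{\log N}F$, and the integrand changes by at most $C\rho F\log N$. Larger changes are covered by boundedness. Hence $\Lambda=O(\log N)$.

Equations (61) and (27) of [A] state that $H\succ0$ and $\|\nabla L_h(\theta^*)\|=O(h^2)$. Assumption 5 there, with continuity, makes $f_y$ positive on an open subset of $\{yx^\top\theta^*<1\}$. This gives the rest of our Assumption 5. □

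### A.3 PROOF OF THEOREM 1

*Proof.* Put $h_1=C_0q/N$, $\bar h=\max(h,h_1)$ and $r_0=c_0/\Lambda$. Let $\bar M_n$ be the objective with bandwidth $\bar h$, and work on the event $E$ of Lemma 2. Note that $\sqrt{q/N}+\beta+h_1\le C\eta/\Lambda$.

**Step 1: the auxiliary objective.** Choose $C_0$ large, $c_0$ small, and then $\eta$ small. By (3) and Lemma 2,
$$cI\preceq\nabla^2\bar M_n\preceq CI\ \text{ on }B(\theta^*,r_0),\qquad\|\nabla\bar M_n(\theta^*)\|\le C\sqrt{q/N}.\tag{6}$$
Thus $\nabla\bar M_n$ has exactly one zero $\bar\theta$ in this ball, and $\|\bar\theta-\theta^*\|\le C\sqrt{q/N}$.

**Step 2: distant points.** Let $\theta=\theta^*+tv$ with $\|v\|=1$ and $t>r_0/2$. By convexity of the population objective, $v^\top\{\mathbb ED_h(\theta)+\lambda J\theta\}$ is at least its value at $t=r_0/2$. By (3), that value is at least $cr_0-C(\beta+h_1)$. Lemma 2(i) now gives
$$v^\top\{D_h(\theta)+\lambda J\theta\}\ge cr_0/2.$$
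This inequality passes to limits and convex combinations, and hence to $\partial M_n(\theta)$. So $M_n$ increases along rays outside $B(\theta^*,r_0/2)$. It attains its global minimum, and $\mathcal S$ lies in that closed ball.

**Step 3: the cluster.** If $h\ge h_1$, then $M_n=\bar M_n$ and $\mathcal S=\{\bar\theta\}$. Otherwise Lemma 2(ii) gives $\|\nabla\bar M_n(\theta)\|\le Cq/N$ for every $\theta\in\mathcal S$. In both cases, (6) yields
$$\sup_{\theta\in\mathcal S}\|\theta-\bar\theta\|\le Cq/N.\tag{7}$$
□

### A.4 PROOF OF THEOREM 2

*Proof.* We may assume that $\eta$ is below a small constant, chosen last. By (7), it suffices to couple $\bar\theta$. Replacing $h$ by $\bar h$ multiplies $\eta$ by at most a constant, by (3). We therefore assume $h=\bar h$.

**Step 1: a density for a perturbed estimator.** Define
$$\theta_x=\theta^*+H^{-1}V^{1/2}x/\sqrt n,\qquad T(x)=\sqrt nV^{-1/2}\nabla M_n(\theta_x).$$
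Then $\|\theta_x-\theta_{x'}\|\asymp\|x-x'\|/\sqrt N$. Let $\mathcal B=\{\|x\|\le r\}$ with $r=C_1\sqrt q$, and write $\bar\theta=\theta_{\bar x}$.

On $E$, (6) makes $T$ injective on $\mathcal B$, with positive Jacobian $\det(H^{-1}\nabla^2M_n(\theta_x))$. For $C_1$ large, every $\zeta$ with $\|\zeta\|\le1$ has a preimage in $\mathcal B$ within $C\|\zeta\|$ of $\bar x$.

Let $\zeta$ be a centered Gaussian vector, independent of the data, with covariance $s^2I$ and density $\varphi_s$. Here $s=C_3\sqrt{q/N}$, and $C_3\ge1$ is chosen below. Put $\tilde x=T^{-1}(\zeta)$ if $E$ holds and $\zeta\in T(\mathcal B)$, and $\tilde x=0$ otherwise. With probability at least $1-C/N$, the first case occurs and
$$\|\tilde x-\bar x\|\le Cs\sqrt q\le Cq/\sqrt N.\tag{8}$$

Define the signed function
$$\pi(x)=\mathbb E\big[\varphi_s(T(x))\det(H^{-1}\nabla^2M_n(\theta_x))\big]\mathbf 1_{\mathcal B}(x).$$
By Cauchy–Schwarz and Lemma 2, the event $E^c$ contributes at most $(2r)^ms^{-m}C^me^{-4q}\le e^{-q}$ to $\pi$ in $L^1$. Changing variables on $E$ gives
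$$\sup_{A\text{ Borel}}\Big|\Pr(\tilde x\in A)-\int_A\pi\Big|\le C/N.\tag{9}$$

**Step 2: an exact formula.** For $z=-x+iu$, the Gaussian integral gives
$$\varphi_s(T)=(2\pi)^{-m}\int_{\mathbb R^m} e^{z^\top T+s^2z^\top z/2}\,du.$$
With $\psi_h$ and $\psi_h'$ evaluated at $(X^\top\theta_x,Z)$, set
$$U=V^{-1/2}X\psi_h/\sqrt n,\qquad\chi=\mathbb Ee^{z^\top U},\qquad B=\mathbb E[e^{z^\top U}\psi_h'XX^\top],$$
and write $\det(\lambda J+tB)=\sum_kc_kt^k$. By Fubini's theorem and Lemma 3, $\pi(x)=\int\Psi(x,u)\,du$ on $\mathcal B$, where
$$\Psi=\frac{\exp(s^2z^\top z/2+\lambda\sqrt n\,z^\top V^{-1/2}J\theta_x)}{(2\pi)^m\det H}\sum_{k=0}^m\frac{n!}{(n-k)!\,n^k}\chi^{n-k}c_k.\tag{10}$$

Lemma 1 gives $|x^\top U|\le CrN^{-1/2}|v^\top X|\le|v^\top X|$ for a unit vector $v$. Hence Assumption 3 and Hölder's inequality give, for all $u$ and unit $v_1,v_2$,
$$\begin{aligned}n\,\mathbb E\big[|z^\top U|^ke^{|x^\top U|}\big]&\le C\|z\|^kN^{1-k/2}&&(k=2,3,4),\\ \mathbb E\big[|z^\top U|^ke^{|x^\top U|}|\psi_h'|\,|v_1^\top X||v_2^\top X|\big]&\le C\|z\|^kN^{-k/2}&&(k=1,2).\end{aligned}\tag{11}$$

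Let $\mu(x)=\mathbb ET(x)$ and $\Omega(x)=n\mathbb EUU^\top$. On $\mathcal B$,
$$\begin{gathered}\|\mu(0)\|\le C\eta,\qquad\|\nabla\mu-I\|\le C\eta/\sqrt q,\qquad\|\Omega(0)-I\|\le Ch,\\ \|\nabla_x\,n\mathbb EU^{\otimes k}\|\le CN^{-(k-1)/2}\qquad(k=2,3).\end{gathered}\tag{12}$$
The first two bounds follow from the definition of $\beta$ and (3). The third uses $\int|\psi_h^2-\psi_0^2|(t,Z)\,dt\le ChZ^2$. For the last, differentiate under the expectation and use $|\psi_h^{k-1}\psi_h'|\le|Z|^k\sum_yK_h(X^\top\theta_x-y)$ with Assumption 3.

**Step 3: large frequencies.** By (11), $\|B\|\le C(1+\|z\|/\sqrt N)$. Expanding by columns and using Hadamard's inequality gives $\sum_k|c_k|\le(\lambda+\|B\|)^m$. Also $\|n\mathbb EU\|\le Cr$, and
$$n(\chi-1)=z^\top n\mathbb EU+\tfrac12z^\top\Omega z+O(\|z\|^3/\sqrt N).$$
Since $|\chi|$ is largest at $u=0$, we always have $|\chi|\le e^{Cr^2/n}$.

If $\|u\|\le c_1\sqrt N$ with $c_1$ small, then (12) and $\log|\chi|\le\operatorname{Re}(\chi-1)+|\chi-1|^2/2$ give $n\log|\chi|\le Cr^2-\|u\|^2/4$. Because $m\le n/2$ and $s\le1$,
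$$|\Psi|\le\begin{cases}e^{Cq-\|u\|^2/8},&\|u\|\le c_1\sqrt N,\\ e^{Cq}(1+\|u\|)^me^{-s^2\|u\|^2/2},&\|u\|>c_1\sqrt N,\end{cases}$$
where $C$ does not depend on $C_3$. The second bound integrates to at most $\exp(Cq-c_1^2C_3^2q/4)$. Choosing $C_2$ and $C_3$ large, we obtain
$$\int_{\mathcal B}\int_{\|u\|>C_2\sqrt q}|\Psi|\,du\,dx\le1/N.\tag{13}$$

**Step 4: the central region.** Let $\mathcal D=\mathcal B\times\{\|u\|\le C_2\sqrt q\}$. On $\mathcal D$ we have $|\chi-1|\le Cq/n$ and $\|H^{-1}B-I\|\le C\eta$. Moreover, $c_m=\det B$ and
$$\sum_{k<m}|c_k|\le\{(1+C\lambda)^m-1\}|\det B|\le C\eta|\det B|.$$
Since $\Lambda q^2/N\le\eta^2$, the sum in (10) equals $e^{n(\chi-1)}\det B\,\{1+O(\eta)\}$.

Let $\gamma$ be the standard Gaussian density. Expand $\chi$ to third order using (11), and note that $z^\top x+z^\top z/2=-(\|x\|^2+\|u\|^2)/2$. This gives $\Psi=\gamma(x)\gamma(u)e^{R(x,u)}$, with
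$$R=z^\top(\mu(x)-x)+\tfrac12z^\top(\Omega(x)-I)z+\tfrac n6\mathbb E(z^\top U)^3+\log\det(H^{-1}B)+O(\eta).$$
We claim that
$$|R(w)-R(w')|\le C\eta(1+\|w-w'\|)\qquad(w,w'\in\mathcal D).\tag{14}$$

By (12) and $\|z\|\le C\sqrt q$, the first two terms are $C\eta$-Lipschitz. In the third, freezing the tensor $n\mathbb EU^{\otimes3}$ at $x=0$ costs $O(q^2/N)$. The resulting cubic is $Cq/\sqrt N$-Lipschitz.

For the fourth term, (11) gives
$$B=\nabla^2L_h(\theta_x)+B_1(\theta_x)[z]+O(q/N),\qquad B_1(\theta_x)[z]=\mathbb E[(z^\top U)\psi_h'XX^\top].$$
The tensor $B_1$ is obtained by integrating $g_{y,3}(\theta_x,t)$ against $\mathbb E[\psi_h\psi_h'(t,Z)\mid Y^*=y]$, summing over $y$, and applying $V^{-1/2}/\sqrt n$ in one argument. These weights have $L^1(dt)$ norm at most $C\tau^2$. Assumptions 3 and 4 therefore give
$$\|B_1(\theta^*)\|\le C/\sqrt N,\qquad\|B_1(\theta_x)[z]-B_1(\theta^*)[z]\|\le C\Lambda q/N .$$
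Assumption 4 also gives
$$\|\nabla^2L_h(\theta_x)-\nabla^2L_h(\theta_{x'})\|\le C\Lambda(\|x-x'\|/\sqrt N+1/N).$$
Within distance $1/2$ of $I$, the function $\log\det=\operatorname{tr}\log$ is $2m$-Lipschitz in operator norm. The fourth term thus varies by at most $Cm\Lambda(\|w-w'\|/\sqrt N+q/N)$, which proves (14).

**Step 5: normalization and coupling.** By (14), the function
$$w\mapsto\inf_{w'\in\mathcal D}\{\operatorname{Re}R(w')+C\eta\|w-w'\|\}$$
is $C\eta$-Lipschitz on $\mathbb R^{2m}$ and within $C\eta$ of $\operatorname{Re}R$ on $\mathcal D$. The same construction applies to $\operatorname{Im}R$. Gaussian concentration for Lipschitz functions then gives a complex constant $R_0$ with
$$\int_{\mathcal D}|e^{R-R_0}-1|\,\gamma(x)\gamma(u)\,dx\,du\le C\eta.$$
The Gaussian mass outside $\mathcal D$ is at most $1/N$. With (13), we get
$$\|\pi-e^{R_0}\gamma\|_{L^1}\le C\eta|e^{R_0}|+1/N.$$
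By (9), $\int\pi=1+O(1/N)$, which forces $e^{R_0}=1+O(\eta)$. Hence the law of $\tilde x$ is within $C\eta$ of the standard Gaussian law in total variation. Take $G$ maximally coupled to $\tilde x$, and combine (7) and (8).

The statistic in (1) is a unit linear functional of $\sqrt nV^{-1/2}H(\hat\theta-\theta^*)$, so (1) follows from the boundedness of $\Phi'$. For convex sets, use the fact that their Gaussian surface area in $\mathbb R^m$ is at most $4m^{1/4}$ (Ball, 1993). □

### A.5 PROOF OF THEOREM 3 AND COROLLARY 1

*Proof.* Theorem 1, Lemma 2(iii) and (3) give $\|\hat H-H\|\xrightarrow{p}0$. Let $\rho=C\sqrt{q/N}$ be the radius in Theorem 1, and define
$$\omega(X)=\tfrac12\sum_y\int K_h(t-y)\mathbf 1\{|t-X^\top\theta^*|\le\rho\|X\|\}\,dt\le1.$$
On $E$,
$$|\psi_h^2(X^\top\hat\theta,Z)-\psi_h^2(X^\top\theta^*,Z)|\le4Z^2\omega.$$
Splitting at $\|X\|=\sqrt m\,\eta^{-1/3}$ gives $\mathbb E\omega\le C\eta^{2/3}$. By Cauchy–Schwarz, $\|\mathbb E[Z^2\omega XX^\top]\|=o(\tau^2)$.

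Apply (4), on a net of $v$, to $Z^2\omega(v^\top X)^2/\tau^2$ and to $\psi_h^2(X^\top\theta^*,Z)(v^\top X)^2/\tau^2$. With $\|\Omega(0)-I\|\le Ch$, this shows that the sample second moment of the scores is $V+o_p(\tau^2)$. Their sample mean is $-\lambda J\hat\theta=o_p(1)$. Thus $\|\hat\Sigma-\Sigma\|=o_p(\tau^2)$, while $\Sigma\succeq c\tau^2I$. Coverage follows from (1).

For the corollary, each batch has error parameter at most $\sqrt k\,\eta$. Couple the batches independently by Theorem 2. Except with probability $C_k\eta$, the standardized estimates are within $C_k\eta$ of a standard Gaussian vector in $\mathbb R^k$. The rejection region of the Student test is a union of two convex cones, so the surface area bound finishes the proof. □

### A.6 PROOF OF THEOREM 4

*Proof.* Constants here may depend on the law, $K$ and $h_*$. When $h=0$, the bounds on increments derived from Hessians hold by letting $h\downarrow0$.

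**Step 1: the high-privacy limit.** Here $Z=\pm\sqrt{n/N}$. The loss is affine in $Z$ with coefficient $-b(X^\top\theta)$, where $b(t)=\{l_h(1+t)-l_h(1-t)\}/2$. Fix $N$ and let $n\to\infty$. The central limit theorem for triangular arrays (van der Vaart & Wellner, 1996, Theorem 2.11.1) applies to this Lipschitz-parametrized class. It shows that $M_n$ converges weakly, in the uniform norm on compact sets, to
$$F(\theta)=L_h(\theta)+N^{-1/2}\,\mathbb W(b(X^\top\theta)),$$
where $\mathbb W$ is the isonormal Gaussian process on $L^2(P_X)$.

Take $\rho=C_4/N$, with $C_4\ge1$ large enough that $K_h$ is supported in $[-\rho/8,\rho/8]$. Consider the grid $\theta_k=\theta^*+\rho k$, $k\in\mathbb Z^m$, inside $B(\theta^*,N^{-1/2})$. It has order $N^{m/2}$ points. For $\|v\|\le1$, set
$$\begin{aligned}\xi_k&=\nabla L_h(\theta_k)+N^{-1/2}\mathbb W(Xb'(X^\top\theta_k)),\\ Q_k(v)&=\rho^{-2}\{F(\theta_k+\rho v)-F(\theta_k)-\rho v^\top\xi_k\}.\end{aligned}$$

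**Step 2: a spurious well has positive probability.** The mean of $Q_k$ is bounded. Only points with $X^\top\theta_k$ within $C\rho$ of $\pm1$ contribute to its noise, so its increments have standard deviation at most $C\|v-v'\|$. Dudley's bound gives $\Pr(\sup|Q_k|\le C_5)\ge1/2$.

Let $\phi(t)=-a$ for $|t|\le1/4$, $\phi(t)=1$ for $1/4<|t|\le2$, and $\phi(t)=0$ elsewhere. Put $\phi_y=\phi((X^\top\theta_k-y)/\rho)$, and shift $\mathbb W$ by $A\sqrt N\sum_yy\phi_y$. This shift has squared norm at most $CA^2$. It adds to $F$ a function whose Hessian on $B(\theta_k,\rho)$ is
$$-\frac A2\sum_y\mathbb E\big[XX^\top K_h(X^\top\theta-y)\,\phi_y\big].$$
Without the factors $\phi_y$, the sum lies between $\nabla^2L_h\succeq cI$ and $CI$.

Choose $r_1>0$ with $r_1\|X\|\le1/8$ almost surely. The added Hessian is at least $caA\,I$ on $B(\theta_k,r_1\rho)$. Along $\theta_k+t\rho e_0$, its intercept entry is at most $CaA$ for $0\le t\le1$, and at most $-cA$ for $1/2\le t\le1$. Fix $a>0$ small. Under the shifted law, the event
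$$\mathcal A_k=\{Q_k(v)\ge cA\|v\|^2-C_5\text{ for }\|v\|\le r_1,\quad Q_k(e_0)\le-cA+C_5\}$$
has probability at least $1/2$. The Cameron–Martin formula and Cauchy–Schwarz give $\Pr(\mathcal A_k)\ge e^{-CA^2}/4$.

Now fix $A$ large. On $\mathcal A_k\cap\{\|\xi_k\|\le\rho\}$,
$$F(\theta_k)<\min_{\|\theta-\theta_k\|=r_1\rho/2}F(\theta),\qquad F(\theta_k+\rho e_0)<\min_{\|\theta-\theta_k\|\le r_1\rho}F(\theta).\tag{15}$$

**Step 3: a second moment argument.** Consider the points $x$ for which $x^\top\theta^*$ is at least a small fixed distance from $\pm1$. The restriction of $\mathbb W$ to these points contributes nothing to any $Q_k$. It contributes the same vector $N^{-1/2}G_0$ to every $\xi_k$. The Gaussian vector $G_0$ is nondegenerate, because $b'\ge1/2$, and is independent of the remaining noise. The rest of $\xi_k$ has second moment at most $C/N$. Conditioning on the remaining noise therefore gives
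$$\Pr(\mathcal A_k,\ \|\xi_k\|\le\rho)\ge cN^{-m/2}.$$

For $j\ne k$, the difference $\xi_k-\xi_j$ is independent of $G_0$. Its component along $k-j$ is Gaussian, with mean at least $c\rho\|k-j\|$ and variance at most $C\rho^2\|k-j\|$. Hence, including the case $j=k$,
$$\Pr(\|\xi_k\|\le\rho,\ \|\xi_j\|\le\rho)\le CN^{-m/2}e^{-c\|k-j\|}.$$
The number of $k$ for which $\mathcal A_k$ holds and $\|\xi_k\|\le\rho$ thus has mean at least $c$ and second moment at most $C$. So (15) holds for some $k$ with probability at least $c$.

**Step 4: return to the sample.** Condition (15) is open in the uniform norm. By the portmanteau theorem, it holds for $M_n$ and some $k$ with probability at least $c/2$ when $n$ is large. It yields a local minimizer within $r_1\rho/2$ of $\theta_k$ and excludes global minimizers within $r_1\rho$. Theorem 1 supplies a global minimizer, proving (i).

For some fixed coordinate, these two minimizers differ by at least $c/N$ with probability at least $c$. Order them by that coordinate, taking both to be the same global minimizer when (15) fails. Let $U^-\le U^+$ be the standardized coordinates. By Theorem 2, both lie in a fixed interval $[-t_0,t_0]$ except with probability $c/2$. Therefore
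$$\int_{-t_0}^{t_0}\{\Pr(U^-\le t)-\Pr(U^+\le t)\}\,dt\ge c'/\sqrt N.$$
One of the two distribution functions differs from $\Phi$ by at least $c'/(4t_0\sqrt N)$ somewhere, proving (ii). □

### A.7 PROOF OF THEOREM 5

*Proof.* Drop the subscript $n$ and write $t=\tanh(\varepsilon/2)$.

(i) The mechanism $p_{\pm1}=e^\varepsilon/(1+e^\varepsilon)$ has $N=nt^2$. For $\delta>0$, the mechanism $(p_{-1},p_{+1})=(1,\delta)$ has $N\ge n\delta/4$. Both are $(\varepsilon,\delta)$-LabelDP, and the better one has $N\ge n\kappa/5$. Proposition 1(iii) gives $\eta\to0$, so Theorems 1 and 2 apply.

(ii) Let $f_\pm$ be densities of one report under the two labels, and put $\varrho=|f_+-f_-|/(f_++f_-)$. Then $\varrho^2\le t^2+2(\varrho-t)_+$, and privacy gives
$$\int(f_++f_-)(\varrho-t)_+=(1-t)\sum_\pm\int(f_\pm-e^\varepsilon f_\mp)_+\le2\delta.$$
Consequently,
$$1-\int\sqrt{f_+f_-}\le\frac12\int(f_++f_-)\varrho^2\le2\kappa.$$

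Pass to a subsequence on which $n\kappa$ is bounded. Integrating the reports from last to first shows that, for any dataset, the transcripts under its labels and under their reversal have Hellinger affinity at least $(1-2\kappa)^n$. Affinity is jointly concave, so the bound persists after averaging over datasets. The two laws therefore cannot be tested consistently. Their SVM parameters are $\theta^*$ and $-\theta^*\ne\theta^*$, so no estimator is consistent at both. □
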